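\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\PtwoR}{\mathcal{P}_2(\R)}
\newcommand{\Qcone}{\mathcal{Q}}
\newcommand{\tsigma}{\widetilde{\sigma}}
\newcommand{\tLambda}{\widetilde{\Lambda}}
\newcommand{\Calg}{C^{\mathrm{alg}}}
\newcommand{\Cexp}{C^{\mathrm{exp}}}
\newcommand{\bary}[1]{\operatorname{Bar}^{\bm\lambda}(#1)}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
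\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the greedy rates \\ in one-dimensional Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dusson, Marcati and Penka proved that, in the one-dimensional 2-Wasserstein
space, the weak greedy algorithm with signed barycenters inherits algebraic and
exponential decay from the $N$-width defined with classical barycenters. We give
a simpler proof. Instead of estimating the singular values of the selected
elements, we shrink the space along each approximating subspace in turn, follow
lengths with Pythagoras' theorem, and apply Hadamard's inequality once. Both
rates follow from a single formula. The exponential constants are those of the
original theorem, and the algebraic constant is smaller.
\end{abstract}

\maketitle

\section{Introduction}

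A reduced-order model replaces a compact set $\cT$ of solutions of a parametrized
equation by a set described by few parameters. Greedy algorithms build such
models by repeatedly adding an element of $\cT$ that is still badly approximated.
In a Hilbert space, their error was compared with the Kolmogorov $N$-width
in~\cite{BMPPT,BCDDPW,DPW}, and algebraic and exponential decay of the width are
known to carry over to the algorithm.

In metric reduced-order modeling~\cite{ELMV}, barycenters take the place of
linear combinations. For the Wasserstein space $\PtwoR$, the main theorem of
Dusson, Marcati and Penka~\cite[Th.~4.1]{DMP} compares the $N$-width $d_N$,
defined with nonnegative weights, with the greedy error $\tsigma_N$, defined with
signed weights. It states that
\begin{align*}
  d_N\le C_1(N+1)^{-\alpha}\ \ \forall N
  &\quad\implies\quad \tsigma_N\le C_2(N+1)^{-\alpha}\ \ \forall N,\\
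  d_N\le C_1e^{-c_1(N+1)^\alpha}\ \ \forall N
  &\quad\implies\quad \tsigma_N\le C_2e^{-c_2(N+1)^\alpha}\ \ \forall N.
\end{align*}
Here any $0<c_2<c_1/(\alpha+1)$ is allowed, and $C_2$ is explicit and proportional
to $C_1/\gamma$, where $\gamma$ is the weakness constant of the algorithm.

The usual starting point is that the product of the greedy residuals is a
determinant. DeVore, Petrova and Wojtaszczyk~\cite{DPW} bound it by Hadamard's
inequality, using one approximating subspace at a time. Their algebraic rate
requires a further induction and has the constant $2^{5\alpha+1}\gamma^{-2}C_1$,
and their exponential rate is stated with $c_2=2^{-1-2\alpha}c_1$. These bounds
therefore do not give the theorem above. The determinant has also been estimated
through a dyadic chain of nested subspaces~\cite{Nguyen}, through entropy
numbers~\cite{LS}, and through singular values~\cite{Gilles}. The proof
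in~\cite{DMP} writes it as a product of singular values, bounds their tails by the
Eckart--Young theorem using optimal Kolmogorov subspaces, and deduces a bound for
each singular value from a suitably chosen tail.

\subsection{A motivating example}
Let $0=b_0<b_1<\dots<b_n$, and let $W_k\subset\R^n$ be spanned by the first $k$
coordinate vectors. Then
\[
  \sum_{k=0}^{n-1}(b_{k+1}-b_k)\dist(x,W_k)^2=\sum_{j=1}^n b_j\bigl(x^{(j)}\bigr)^2 .
\]
Multiplying the $j$th coordinate by $\sqrt{b_j}$ and applying Hadamard's
inequality, we find
\begin{equation}\label{eq:example}
  b_1\cdots b_n\,\det(x_1,\dots,x_n)^2
  \le\prod_{i=1}^n\sum_{k=0}^{n-1}(b_{k+1}-b_k)\dist(x_i,W_k)^2 .
\end{equation}
This bounds a determinant directly by approximation errors. The subspaces supplied
by the widths, however, need not be nested, and then no such coordinates exist.

\subsection{Main contributions}
We observe that the rescaling can be carried out one subspace at a time, which
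makes nestedness unnecessary. We show
\begin{enumerate}[(i)]
  \item that \eqref{eq:example} holds for arbitrary subspaces with
  $\dim W_k\le k$, by Pythagoras' theorem (Lemma~\ref{lem:shrink});
  \item that one application of this inequality proves \cite[Th.~4.1]{DMP} in
  full, with the factor $2^{\alpha+1/2}$ in the algebraic constant lowered to
  $\sqrt{2\alpha+1}$ (Theorem~\ref{thm:main}).
\end{enumerate}
The proof needs no singular values or eigenvalues, no low-rank approximation
theorem, and no existence theorem for optimal subspaces. The passage from
barycenters to linear spans is the one used in~\cite{DMP}, and we include its
short proof.

\subsection{Structure of the paper and notation}
Sections~\ref{sec:2} and~\ref{sec:3} recall the setting. The theorem is stated and
proved in Section~\ref{sec:4}.

We write $\N_0=\{0,1,2,\dots\}$, and the span of the empty set is $\{0\}$. For
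vectors $x_1,\dots,x_n\in\R^n$, Gram--Schmidt orthogonalization gives the
base-times-height formula, and with it Hadamard's inequality:
\begin{equation}\label{eq:hadamard}
  |\det(x_1,\dots,x_n)|
  =\prod_{j=1}^n\dist\bigl(x_j,\linspan\{x_1,\dots,x_{j-1}\}\bigr)
  \le\prod_{j=1}^n\|x_j\|.
\end{equation}

\section{Signed barycenters}\label{sec:2}

Let $\PtwoR$ be the space of probability measures on $\R$ with finite second
moment, with the 2-Wasserstein distance $\dist_{\Ptwo}$. The quantile map
\[
  \mu\mapsto Q[\mu],\qquad Q[\mu](t)\coloneqq\inf\{x\in\R:\mu((-\infty,x])\ge t\},
\]
is an isometry from $\PtwoR$ onto the closed convex cone $\Qcone\subset L^2(0,1)$
of nondecreasing functions~\cite[Ch.~2]{Santambrogio}. As for every nonempty
closed convex set in a Hilbert space, the nearest-point projection $P_\Qcone$
satisfies
\begin{equation}\label{eq:projection}
  \|q-P_\Qcone(a)\|\le\|q-a\|\qquad\forall q\in\Qcone,\ a\in L^2(0,1).
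\end{equation}
The sets of signed and classical weights are
\[
  \tLambda_N\coloneqq\Bigl\{\bm\lambda\in\R^{N+1}:\sum_{i=0}^N\lambda_i=1\Bigr\},
  \qquad
  \Lambda_N\coloneqq\tLambda_N\cap[0,1]^{N+1}.
\]

\begin{definition}[Signed barycenter]
For $\mu_0,\dots,\mu_N\in\PtwoR$ and $\bm\lambda\in\tLambda_N$, we denote by
$\bary{\mu_0,\dots,\mu_N}$ the minimizer over $\PtwoR$ of
$\nu\mapsto\sum_i\lambda_i\dist_{\Ptwo}(\nu,\mu_i)^2$.
\end{definition}

The minimizer exists and is unique; see \cite{TVS} and \cite[Sec.~2]{DMP}.
Indeed, with $q_i=Q[\mu_i]$ and $m=\sum_i\lambda_iq_i$, expanding the squares
shows that $\sum_i\lambda_i\|f-q_i\|^2-\|f-m\|^2$ does not depend on $f$.
Minimizing over $f\in\Qcone$ gives
\begin{equation}\label{eq:bary}
  Q\bigl[\bary{\mu_0,\dots,\mu_N}\bigr]=P_\Qcone\Bigl(\sum_{i=0}^N\lambda_iq_i\Bigr).
\end{equation}
For classical weights the sum already lies in $\Qcone$, and the projection can be
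omitted.

\section{\texorpdfstring{$N$}{N}-widths and greedy schemes}\label{sec:3}

From now on $\cT\subset\PtwoR$ is compact and nonempty, and
$\cK\coloneqq\{Q[\mu]:\mu\in\cT\}$. The next two definitions are those
of~\cite{DMP}. In each of them, the expression in terms of quantile functions
follows from~\eqref{eq:bary}.

\begin{definition}[$N$-width with classical barycenters]\label{def:width}
For $N\in\N_0$, set
\begin{align*}
  d_N&\coloneqq\inf_{\nu_0,\dots,\nu_N\in\PtwoR}\ \sup_{\nu\in\cT}\
  \inf_{\bm\lambda\in\Lambda_N}\dist_{\Ptwo}\bigl(\nu,\bary{\nu_0,\dots,\nu_N}\bigr)\\
  &=\inf_{p_0,\dots,p_N\in\Qcone}\ \sup_{f\in\cK}\
  \dist_{L^2}\bigl(f,\conv\{p_0,\dots,p_N\}\bigr).
\end{align*}
\end{definition}

\begin{definition}[Greedy sequence with signed barycenters]\label{def:greedy}
Given $(\mu_i)_{i\in\N_0}\subset\cT$ with quantile functions $q_i=Q[\mu_i]$, set
\[
  E_N(\nu)\coloneqq\inf_{\bm\lambda\in\tLambda_N}
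  \dist_{\Ptwo}\bigl(\nu,\bary{\mu_0,\dots,\mu_N}\bigr)
  =\dist_{L^2}\bigl(Q[\nu],P_\Qcone(\aff\{q_0,\dots,q_N\})\bigr)
\]
and $\tsigma_N\coloneqq\max_{\nu\in\cT}E_N(\nu)$. The sequence is weak greedy with
constant $\gamma\in(0,1]$ if $E_N(\mu_{N+1})\ge\gamma\tsigma_N$ for all
$N\in\N_0$.
\end{definition}

The affine hulls increase with $N$, so $\tsigma_N$ is nonincreasing.

\section{Comparison of rates of convergence}\label{sec:4}

\begin{theorem}[Algebraic and exponential greedy rates]\label{thm:main}
Let $\tsigma_N$ be the error of a weak greedy sequence for $\cT$ with signed
barycenters and constant $\gamma$, and let $C_1,c_1,\alpha>0$.
\begin{enumerate}[(i)]
  \item If $d_N\le C_1(N+1)^{-\alpha}$ for all $N\in\N_0$, then for all
  $N\in\N_0$
  \[
    \tsigma_N\le\Calg_2(N+1)^{-\alpha},\qquad
    \Calg_2=\frac{2\sqrt{2\alpha+1}\,e^{\alpha+1/2}}{\gamma}\,C_1 .
  \]
  \item If $d_N\le C_1\exp(-c_1(N+1)^\alpha)$ for all $N\in\N_0$, then for all
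  $0<c_2<c_1/(\alpha+1)$ and $N\in\N_0$
  \[
    \tsigma_N\le\Cexp_2\exp(-c_2(N+1)^\alpha),\qquad
    \Cexp_2=\frac{2e^{1/2}}{\gamma\sqrt{1-((\alpha+1)c_2/c_1)^{1/\alpha}}}\,C_1 .
  \]
\end{enumerate}
\end{theorem}

Part (ii) is exactly the exponential statement of \cite[Th.~4.1]{DMP}. The
algebraic constant there is $2^{\alpha+3/2}e^{\alpha+1/2}C_1/\gamma$, which exceeds
$\Calg_2$ because $2\alpha+1<2^{2\alpha+1}$.

\subsection{Proof of Theorem~\ref{thm:main}}
We need one lemma, which extends \eqref{eq:example} to subspaces in arbitrary
position.

\begin{lemma}\label{lem:shrink}
Let $x_1,\dots,x_n$ belong to a real Hilbert space $\cH$, and set
$r_j=\dist(x_j,\linspan\{x_1,\dots,x_{j-1}\})$. Let $W_0,\dots,W_{n-1}\subset\cH$
be subspaces with $\dim W_k\le k$, and let $0=b_0<b_1<\dots<b_n$. Then
\begin{equation}\label{eq:shrink}
  \prod_{j=1}^n b_jr_j^2\le\prod_{i=1}^n\sum_{k=0}^{n-1}(b_{k+1}-b_k)\dist(x_i,W_k)^2 .
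\end{equation}
\end{lemma}

\begin{proof}
The left-hand side vanishes unless the $x_i$ are linearly independent. Projecting
$W_k$ orthogonally onto their span increases neither its dimension nor its
distance to any $x_i$. We may thus assume that $\cH=\R^n$.

Set $L_1=I$ and, for $k=1,\dots,n-1$, set $L_{k+1}=S_kL_k$, where the linear map
$S_k$ multiplies the vectors of $L_kW_k$ by $\sqrt{b_k/b_{k+1}}<1$ and fixes those
of $(L_kW_k)^\perp$. Then $\|L_k\|\le1$ for all $k$ and, since
$\dim L_kW_k\le k$,
\begin{equation}\label{eq:det}
  (\det L_n)^2\ge\prod_{k=1}^{n-1}\Bigl(\frac{b_k}{b_{k+1}}\Bigr)^k
  =\frac{b_1\cdots b_n}{b_n^n}.
\end{equation}
Given $x\in\R^n$, write $L_kx=u+v$ with $u\in L_kW_k$ and $v\perp L_kW_k$. Then
$\|v\|=\dist(L_kx,L_kW_k)\le\dist(x,W_k)$, and Pythagoras' theorem gives
\[
  b_{k+1}\|L_{k+1}x\|^2=b_k\|u\|^2+b_{k+1}\|v\|^2
  \le b_k\|L_kx\|^2+(b_{k+1}-b_k)\dist(x,W_k)^2 .
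\]
Sum over $k$, starting from $b_1\|L_1x\|^2=(b_1-b_0)\dist(x,W_0)^2$. This shows
that $b_n\|L_nx_i\|^2$ is at most the $i$th factor on the right
of~\eqref{eq:shrink}. The claim follows since, by \eqref{eq:det}
and~\eqref{eq:hadamard},
\[
  \prod_{j=1}^n b_jr_j^2\le b_n^n\det(L_nx_1,\dots,L_nx_n)^2
  \le\prod_{i=1}^n b_n\|L_nx_i\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $N\in\N_0$, let $n=N+1$, and set $x_j=q_j-q_0$ for $j=1,\dots,n$. By
\eqref{eq:projection} and the greedy rule, the numbers $r_j$ of
Lemma~\ref{lem:shrink} satisfy
\[
  r_j=\dist_{L^2}(q_j,\aff\{q_0,\dots,q_{j-1}\})
  \ge E_{j-1}(\mu_j)\ge\gamma\tsigma_{j-1}\ge\gamma\tsigma_N .
\]
Let $\varphi(t)=C_1t^{-\alpha}$ in case (i) and $\varphi(t)=C_1\exp(-c_1t^\alpha)$
in case (ii), and set
\[
  b(t)\coloneqq\int_0^t\varphi(\tau)^{-2}\,d\tau,\qquad
  \varepsilon_k\coloneqq\bigl(b(k+1)-b(k)\bigr)^{-1/2}.
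\]
As $\varphi$ is strictly decreasing, $\varepsilon_k>\varphi(k+1)\ge d_k$. For each
$k$ there are thus $p_0,\dots,p_k\in\Qcone$ whose convex hull is within
$\varepsilon_k$ of every $q_i$. Differences of points of this hull lie in
$W_k\coloneqq\linspan\{p_1-p_0,\dots,p_k-p_0\}$, so that
$\dist(x_i,W_k)\le2\varepsilon_k$. With $b_k=b(k)$, every summand in
\eqref{eq:shrink} is therefore at most $4$, and
\begin{equation}\label{eq:product}
  (\gamma\tsigma_N)^{2n}\,b_1\cdots b_n\le(4n)^n .
\end{equation}
Since $b$ is increasing, $\frac1n\sum_{j=1}^n\log b(j)\ge\int_0^1\log b(ns)\,ds$.
Hence
\begin{equation}\label{eq:master}
  \tsigma_N\le\frac2\gamma\exp\Bigl(-\frac12\int_0^1\log\frac{b(ns)}{n}\,ds\Bigr).
\end{equation}
It remains to insert $\varphi$ and to use $\int_0^1\log s\,ds=-1$. In case (i),
\[
  \frac{b(ns)}{n}=\frac{n^{2\alpha}s^{2\alpha+1}}{(2\alpha+1)C_1^2},
  \qquad\text{so}\qquad
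  \tsigma_N\le\frac{2\sqrt{2\alpha+1}\,e^{\alpha+1/2}C_1}{\gamma}\,n^{-\alpha}.
\]
In case (ii), let $\beta=((\alpha+1)c_2/c_1)^{1/\alpha}\in(0,1)$. Keeping only the
interval $[\beta t,t]$ in the integral that defines $b(t)$, we get
\[
  \frac{b(ns)}{n}\ge\frac{(1-\beta)s}{C_1^2}\exp\bigl(2c_1(\beta ns)^\alpha\bigr),
  \qquad\text{so}\qquad
  \tsigma_N\le\frac{2e^{1/2}C_1}{\gamma\sqrt{1-\beta}}
  \exp\Bigl(-\frac{c_1\beta^\alpha}{\alpha+1}\,n^\alpha\Bigr).
\]
This is the claim, because $c_1\beta^\alpha/(\alpha+1)=c_2$.
\end{proof}

\begin{remark}[A bound without decay assumptions]
The derivation of \eqref{eq:product} works for any $\varepsilon_k>d_k$, with
$b_j=\sum_{k<j}\varepsilon_k^{-2}$. Letting $\varepsilon_k\downarrow d_k$ gives
\[
  \tsigma_N\le\frac{2\sqrt{N+1}}{\gamma}
  \prod_{j=1}^{N+1}\Bigl(\sum_{k=0}^{j-1}d_k^{-2}\Bigr)^{-1/(2N+2)},
\]
where the right-hand side is read as $0$ if $d_N=0$. For every $\beta\in(0,1)$ the
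$j$th sum is at least $(1-\beta)j\,d_{\lfloor\beta j\rfloor}^{-2}$. Replacing it by
this quantity yields the bound that is obtained from singular values
in~\cite{DMP}.
\end{remark}

\begin{remark}[Related ideas]
In $\R^n$, Lemma~\ref{lem:shrink} amounts to
$\det\bigl(\sum_k(b_{k+1}-b_k)P_{W_k^\perp}\bigr)\ge b_1\cdots b_n$, where
$P_{W_k^\perp}$ is the orthogonal projection onto $W_k^\perp$. This is a version,
for several multiples of projections, of Fiedler's lower bound for the determinant
of a sum of two positive semidefinite matrices~\cite{Fiedler}. We claim no novelty
for it as a matrix inequality; the contribution here is the direct proof and its
use for greedy errors. Successive rescalings along chosen directions are familiar
from Shor's space dilation and the ellipsoid method~\cite{Shor}. Sums of inverse
squares of singular values and of Hilbert numbers occur in error bounds for
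maximal-volume approximation; see \cite{Ullrich} and the work of de Hoog and
Hegland discussed there.
\end{remark}

\section{Conclusion}

Both rates of \cite[Th.~4.1]{DMP}, with their constants, follow from Hadamard's
inequality after one linear change of variables, built by shrinking along the
approximating subspaces in order of dimension. The Wasserstein structure enters
only through the quantile isometry. Like the original proof, the argument
therefore applies to signed barycenters in any nonempty closed convex subset of a
real Hilbert space.

\section*{AI disclosure}
The proof and the text of this note were produced by Claude, an AI system.

\end{document}
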